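# The Optimal Smallness Condition for a Thermo-Elasto-Viscoplastic Contact Problem with Friction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the quasistatic contact of a thermo-elasto-viscoplastic body with normal damped response and Coulomb friction. Unique weak solvability is known under a smallness assumption on the contact data. For every partly clamped Lipschitz body in two or three dimensions, every bounded friction coefficient and every nonnegative Lipschitz response law, we give a variational formula for the critical value of the monotonicity constant of the viscosity. Above this value, the problem has exactly one solution with continuous velocity. For nondecreasing laws, the critical value is at most quadratic in the friction coefficient. For every smaller positive constant, we construct an isotropic nonhomogeneous viscosity for which some smooth body forces admit no such solution. If the material is purely viscous, other forces admit at least three. The construction uses hinged stiff inclusions which leave the body one prescribed degree of freedom.

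**Keywords:** *thermo-elasto-viscoplastic material; normal damped response; Coulomb's friction; smallness assumption; nonexistence; nonuniqueness.*

**Mathematics Subject Classification (2010):** 74M10, 74M15, 74F05, 74H20, 74H25, 49J40.

## 1 Introduction

In many models of lubricated contact, the pressure is a function $p_\nu$ of the normal velocity, and the friction bound is this pressure multiplied by a coefficient $\mu$. The resulting boundary operator is in general not monotone. The theory of evolutionary and history-dependent inequalities [7, 13, 14] handles it by requiring the contact data to be small in comparison with the viscosity.

For thermo-elasto-viscoplastic materials, Bensebaa and Lebri [2, Theorem 4.1] obtained a unique weak solution under the condition
$$c_0^2L_\nu\big(1+\|\mu\|_{L^\infty(\Gamma_3)}\big)<m_{\mathcal A}. \tag{1}$$
Here $L_\nu$ is the Lipschitz constant of $p_\nu$, $c_0$ is a trace constant and $m_{\mathcal A}$ is the monotonicity constant of the viscosity operator. If $p_\nu$ is nondecreasing, the normal term can be included in the monotone operator, and the same theory requires only $c_0^2L_\nu\|\mu\|_{L^\infty(\Gamma_3)}<m_{\mathcal A}$. Mesh-dependent uniqueness conditions which are quadratic in $\mu$ are known for finite element problems [4, 8].

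On the negative side, examples of nonuniqueness or nonexistence were given for discrete systems in [10] and for a particular elastic body in [9]. Jumping solutions of the plane elastic problem are studied in [1]. These results do not locate the threshold for the model of [2].

The aim of this paper is to find that threshold. Formula (9) defines a number $m_*$ in terms of the geometry, $p_\nu$ and $\mu$. We prove that (1) can be replaced by $m_*<m_{\mathcal A}$. For a nondecreasing law, it is enough that $c_0^2L_\nu\|\mu\|^2_{L^\infty(\Gamma_3)}<4m_{\mathcal A}$. We then prove that $m_*$ cannot be lowered, whatever the body, the law and the friction coefficient. For every $0<m<m_*$, there is an isotropic viscosity with $m_{\mathcal A}=m$ for which both existence and uniqueness fail in the solution class of [2]. This viscosity is nonhomogeneous and depends on $m$. Thus the new condition is optimal among those which involve the viscosity only through $m_{\mathcal A}$, as (1) does. We do not decide the case $m_{\mathcal A}=m_*$.

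The counterexamples draw on ideas from the theory of composites: the rotating squares of Grima and Evans [6] and the laminates with one easy mode of Milton and Cherkaev [12]. In three dimensions, Lemma 5.4 below is close to the closure theorem of Camar-Eddine and Seppecher [3]. We prove it directly, in a form which also covers plane bodies and keeps the lower bound on the viscosity.

Section 2 contains notation and preliminary facts, and Section 3 describes the model. We prove the sufficiency of the new condition in Section 4 and its optimality in Section 5.

## 2 Notation and Preliminaries

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz domain with outer normal $\nu$. Its boundary $\Gamma$ is the union of disjoint measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, with $\operatorname{meas}\Gamma_1>0$. We write $\mathbb S^d$ for the symmetric matrices, $|\cdot|$ for Euclidean norms, $\varepsilon(v)$ for the symmetric gradient, and $v_\nu$, $v_\tau$ for normal and tangential components. We use the spaces
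$$H=L^2(\Omega)^d,\qquad \mathcal H=L^2(\Omega;\mathbb S^d),\qquad \mathcal H_1=\{\sigma\in\mathcal H:\operatorname{Div}\sigma\in H\},$$
$$V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_1\},\qquad E=\{\omega\in H^1(\Omega):\omega=0\text{ on }\Gamma_1\cup\Gamma_2\}.$$

The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ without a subscript refer to the inner product $(u,v)=(\varepsilon(u),\varepsilon(v))_{\mathcal H}$ of $V$. By Korn's inequality, $\|\cdot\|$ is equivalent to the $H^1$ norm. In particular, $V\cap\mathcal R=\{0\}$, where $\mathcal R$ is the space of rigid fields, that is, affine fields with zero strain. The trace operator $V\to L^2(\Gamma_3)^d$ is compact, and $c_0$ is a constant such that $\|v\|_{L^2(\Gamma_3)^d}\le c_0\|v\|$.

We use the standard properties of the Leray–Schauder degree [5] and the following classical result, see [13].

**Theorem 2.1** *Let $A:V\to V$ be Lipschitz continuous and strongly monotone, and let $\phi:V\to\mathbb R$ be convex and continuous. For every $F\in V$, there is a unique $v\in V$ such that $(Av,y-v)+\phi(y)-\phi(v)\ge(F,y-v)$ for all $y\in V$.*

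Since $\Gamma_1$ is only measurable, we need the following density property.

**Lemma 2.1** *Let $w\in V$, and let $\zeta\in L^2(\Gamma_3)^d$ vanish wherever $w=0$. Then $\zeta$ is a limit in $L^2(\Gamma_3)^d$ of traces of elements of $V$.*

**Proof.** Let $g\in L^2(\Gamma_3)^d$ be orthogonal to all such traces. Testing with $\varphi w_ie_k$, where $\varphi$ is smooth, gives $w_ig_k=0$ for all $i,k$. Hence $g=0$ wherever $w\neq0$, and $g$ is orthogonal to $\zeta$. ∎

## 3 Mechanical and Variational Formulations

The model is that of [2]. The body is clamped on $\Gamma_1$, loaded on $\Gamma_2$ and in contact on $\Gamma_3$ during the time interval $[0,T]$.

**Problem P.** Find a displacement $u$, a stress $\sigma$ and a temperature $\theta$ such that
$$\sigma=\mathcal A\varepsilon(\dot u)+\mathcal F\varepsilon(u)+\int_0^t\mathcal G\big(\sigma-\mathcal A\varepsilon(\dot u),\varepsilon(u)\big)\,ds-\mathcal M\theta\quad\text{in }\Omega, \tag{2}$$
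$$\operatorname{Div}\sigma+f_0=0,\qquad \dot\theta-\operatorname{div}(k\nabla\theta)=q-\mathcal M\cdot\nabla\dot u\quad\text{in }\Omega,$$
$$u=0\ \text{ on }\Gamma_1,\qquad\sigma\nu=f_2\ \text{ on }\Gamma_2,\qquad\theta=0\ \text{ on }\Gamma_1\cup\Gamma_2,$$
$$-\sigma_\nu=p_\nu(\dot u_\nu),\qquad|\sigma_\tau|\le\mu p_\nu(\dot u_\nu),\qquad\sigma_\tau\cdot\dot u_\tau=-\mu p_\nu(\dot u_\nu)|\dot u_\tau|\quad\text{on }\Gamma_3,$$
$$-k\nabla\theta\cdot\nu=k_e(\theta-\theta_R)-h_\tau(|\dot u_\tau|)\quad\text{on }\Gamma_3,$$
with $u(0)=u_0$ and $\theta(0)=\theta_0$.

We keep the assumptions of [2], except for (1).

**(H1)** The maps $\mathcal A(x,\varepsilon)$, $\mathcal F(x,\varepsilon)$ and $\mathcal G(x,\sigma,\varepsilon)$ take values in $\mathbb S^d$. They are measurable in $x$ and uniformly Lipschitz in the other variables, and they belong to $\mathcal H$ when those variables vanish. For some $m_{\mathcal A}>0$,
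$$(\mathcal A(x,\varepsilon_1)-\mathcal A(x,\varepsilon_2))\cdot(\varepsilon_1-\varepsilon_2)\ge m_{\mathcal A}|\varepsilon_1-\varepsilon_2|^2 .$$

**(H2)** The function $p_\nu:\Gamma_3\times\mathbb R\to\mathbb R_+$ is measurable in $x$ and $L_\nu$-Lipschitz in its second variable, and $p_\nu(\cdot,0)\in L^2(\Gamma_3)$. Moreover, $0\le\mu\in L^\infty(\Gamma_3)$.

**(H3)** The tensors $\mathcal M$ and $k$ belong to $L^\infty(\Omega;\mathbb S^d)$, and $k$ is uniformly positive definite. We have $0\le k_e\in L^\infty(\Gamma_3)$, $q\in L^2(0,T;L^2(\Omega))$ and $\theta_R\in L^2(0,T;L^2(\Gamma_3))$. The function $h_\tau:\Gamma_3\times\mathbb R_+\to\mathbb R_+$ is measurable in $x$ and uniformly Lipschitz in its second variable, and $h_\tau(\cdot,0)\in L^2(\Gamma_3)$.

**(H4)** $f_0\in C([0,T];H)$, $f_2\in C([0,T];L^2(\Gamma_2)^d)$, $u_0\in V$ and $\theta_0\in E$.

For $v,y\in V$ and $\theta,\omega\in E$, put
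$$j(v,y)=\int_{\Gamma_3}p_\nu(v_\nu)\,(y_\nu+\mu|y_\tau|)\,da,\qquad (f(t),y)=\int_\Omega f_0(t)\cdot y\,dx+\int_{\Gamma_2}f_2(t)\cdot y\,da, \tag{3}$$
$$\langle K\theta,\omega\rangle=\int_\Omega k\nabla\theta\cdot\nabla\omega\,dx+\int_{\Gamma_3}k_e\theta\omega\,da,\qquad \langle Q,\omega\rangle=\int_\Omega q\omega\,dx+\int_{\Gamma_3}k_e\theta_R\omega\,da,$$
$$\langle Rv,\omega\rangle=\int_{\Gamma_3}h_\tau(|v_\tau|)\omega\,da-\int_\Omega(\mathcal M\cdot\nabla v)\,\omega\,dx .$$
Note that $j$ is defined and continuous on $L^2(\Gamma_3)^d\times L^2(\Gamma_3)^d$.

**Problem PV.** Find $(u,\sigma,\theta)$ satisfying (2), $u(0)=u_0$ and
$$(\sigma(t),\varepsilon(y-\dot u(t)))_{\mathcal H}+j(\dot u(t),y)-j(\dot u(t),\dot u(t))\ge(f(t),y-\dot u(t))\quad\forall y\in V,\ t\in[0,T], \tag{4}$$
$$\dot\theta+K\theta=R\dot u+Q\ \text{ in }L^2(0,T;E'),\qquad\theta(0)=\theta_0 . \tag{5}$$

As in [2], a solution is required to have the regularity
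$$u\in C^1([0,T];V),\qquad\sigma\in C([0,T];\mathcal H_1), \tag{6}$$
$$\theta\in W^{1,2}(0,T;E')\cap L^2(0,T;E)\cap C([0,T];L^2(\Omega)). \tag{7}$$

## 4 Existence and Uniqueness Result

Let $L_+(x)$ and $-L_-(x)$ be the supremum and the infimum of the difference quotients of $p_\nu(x,\cdot)$. These functions are measurable. Since $p_\nu\ge0$ on the whole line, $0\le L_\pm\le L_\nu$. The law is nondecreasing exactly when $L_-=0$. For $x\in\Gamma_3$ and $w\in\mathbb R^d$, define
$$\begin{aligned}W(x,w)&=\max_{-L_-\le\ell\le L_+}\big(\mu|\ell||w_\nu||w_\tau|-\ell w_\nu^2\big)\\&=\max\big\{L_+(\mu|w_\nu||w_\tau|-w_\nu^2),\ L_-(\mu|w_\nu||w_\tau|+w_\nu^2)\big\}\ge0 .\end{aligned} \tag{8}$$
The two expressions agree by convexity in $\ell$. The critical constant is
$$m_*=\sup_{w\in V,\ \|w\|=1}\ \int_{\Gamma_3}W(x,w(x))\,da . \tag{9}$$

**Theorem 4.1** *Assume (H1)–(H4) and $m_*<m_{\mathcal A}$. Then Problem PV has a unique solution satisfying (6)–(7).*

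The next statement shows that Theorem 4.1 contains the result of [2] and measures the gain.

**Proposition 4.1** *Assume (H2).*

*(a) We have $m_*\le c_0^2L_\nu\big(1+\frac12\|\mu\|_{L^\infty(\Gamma_3)}\big)$. If $p_\nu$ is nondecreasing, then $m_*\le\frac14c_0^2\|\mu^2L_+\|_{L^\infty(\Gamma_3)}$.*

*(b) If $p_\nu$ is nondecreasing and $L_+=L>0$ and $\mu$ are constants, then*
$$\lim_{\mu\to0}\frac{m_*}{\mu^2L}=\frac14\sup_{\|w\|\le1}\int_{\Gamma_3\cap\{w_\nu=0\}}|w_\tau|^2\,da .$$

*(c) If $\operatorname{meas}(\Gamma_3\cap\overline{\Gamma}_1)=0$, then $m_*=0$ if and only if $L_-=\mu L_+=0$ a.e.*

**Proof.** (a) The two quadratic forms in $(|w_\nu|,|w_\tau|)$ in (8) have largest eigenvalues $\frac12L_+(\sqrt{1+\mu^2}-1)$ and $\frac12L_-(\sqrt{1+\mu^2}+1)$. Now use $\sqrt{1+\mu^2}\le1+\min\{\mu,\mu^2/2\}$.

(b) Here $W\le\frac14\mu^2L|w_\tau|^2$, and $W=0$ unless $|w_\nu|<\mu|w_\tau|$. Let $\mu_n\to0$ and $\|w_n\|=1$. Along a subsequence, $w_n\rightharpoonup w$, and the traces converge in $L^2$ and a.e. The indicator of $\{|w_{n\nu}|<\mu_n|w_{n\tau}|\}$ tends to zero a.e. on $\{w_\nu\ne0\}$. This gives the upper bound.

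Conversely, let $\|w\|=1$ and $z\in V$. On $\{w_\nu=0\}$,
$$W(x,w+\mu z)\ge\mu^2L\big(|z_\nu||w_\tau+\mu z_\tau|-z_\nu^2\big).$$
Let $\mu\to0$, and then let the trace of $z$ tend to $\frac12|w_\tau|\nu$, as Lemma 2.1 permits.

(c) If $m_*=0$, testing with $w=\operatorname{dist}(x,\Gamma_1)c$, $c\in\mathbb Q^d$, gives $W(x,\cdot)=0$ a.e. By (8), this identity is equivalent to $L_-=\mu L_+=0$. The converse is clear. ∎

We prove Theorem 4.1 in three steps. The first is an estimate of $j$.

**Lemma 4.1** *For all $v_1,v_2\in V$,*
$$j(v_1,v_2)-j(v_1,v_1)+j(v_2,v_1)-j(v_2,v_2)\le m_*\|v_1-v_2\|^2 .$$

**Proof.** Put $w=v_1-v_2$. Then $p_\nu(v_{1\nu})-p_\nu(v_{2\nu})=\ell w_\nu$ with $-L_-\le\ell\le L_+$. The left-hand side equals
$$\int_{\Gamma_3}\ell w_\nu\big(-w_\nu+\mu(|v_{2\tau}|-|v_{1\tau}|)\big)\,da\le\int_{\Gamma_3}W(x,w)\,da. \qquad∎$$

This estimate involves two fields, whereas the contraction principle behind (1) needs an estimate for four independent fields. In the second step, we therefore use the degree. Define $A:V\to V$ by $(Av,y)=(\mathcal A\varepsilon(v),\varepsilon(y))_{\mathcal H}$, and let $F\in V$.

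**Problem PV$_F$.** Find $v\in V$ such that
$$(Av,y-v)+j(v,y)-j(v,v)\ge(F,y-v)\quad\forall y\in V. \tag{10}$$

For $\lambda\in[0,1]$ and $\eta\in V$, let $\Phi(\lambda,F,\eta)$ be the solution given by Theorem 2.1 with $\phi=\lambda j(\eta,\cdot)$. The solutions of (10) are the fixed points of $\Phi(1,F,\cdot)$. Adding the inequalities for $\Phi_i=\Phi(\lambda_i,F_i,\eta_i)$, $i=1,2$, we find
$$m_{\mathcal A}\|\Phi_1-\Phi_2\|\le\|F_1-F_2\|+C\|\lambda_1p_\nu(\eta_{1\nu})-\lambda_2p_\nu(\eta_{2\nu})\|_{L^2(\Gamma_3)} .$$
Since the trace is compact, $\Phi$ is continuous and compact when $F$ ranges over a compact set. Also, $\Phi(0,F,\cdot)$ is constant. Homotopy invariance gives the following fact, which requires no smallness.

**(D)** *If the fixed points of $\Phi(\lambda,F,\cdot)$ are bounded uniformly in $\lambda\in[0,1]$, then $I-\Phi(1,F,\cdot)$ has degree $1$ on all large balls.*

The choice $y=0$ shows that these fixed points satisfy
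$$(Av,v)+\lambda j(v,v)\le(F,v). \tag{11}$$

**Lemma 4.2** *If $m_*<m_{\mathcal A}$, then Problem PV$_F$ has a unique solution $v=\mathcal TF$, and*
$$\|\mathcal TF_1-\mathcal TF_2\|\le(m_{\mathcal A}-m_*)^{-1}\|F_1-F_2\| .$$

**Proof.** Lemma 4.1 for the pair $(v,0)$ gives $j(v,v)\ge j(0,v)-m_*\|v\|^2$. Hence (11) implies $(m_{\mathcal A}-m_*)\|v\|^2\le C\|v\|$, and (D) yields a solution. Adding the inequalities (10) for two solutions and using Lemma 4.1, we obtain the estimate and the uniqueness. ∎

The third step treats the memory terms along the lines of [2]. For $v\in C([0,T];V)$, put $u_v(t)=u_0+\int_0^tv\,ds$. The operator $K:E\to E'$ is linear, bounded and coercive, and $Rv+Q\in L^2(0,T;E')$. By Lions' theorem [11], problem (5) with $\dot u=v$ has a unique solution $\theta_v$ in the class (7). The Volterra equation
$$\sigma_v(t)=\mathcal F\varepsilon(u_v(t))+\int_0^t\mathcal G(\sigma_v,\varepsilon(u_v))\,ds-\mathcal M\theta_v(t) \tag{12}$$
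has a unique solution $\sigma_v\in C([0,T];\mathcal H)$, by successive approximations. Define $\mathcal Sv\in C([0,T];V)$ by $(\mathcal Sv(t),y)=(\sigma_v(t),\varepsilon(y))_{\mathcal H}$. The operator $\mathcal S$ does not depend on $\mathcal A$ or $f$.

**Lemma 4.3** *Assume (H1)–(H4). There is $C_0$ such that*
$$\|\mathcal Sv_1(t)-\mathcal Sv_2(t)\|^2\le C_0\int_0^t\|v_1-v_2\|^2ds . \tag{13}$$
*The solutions of Problem PV are exactly the triples $(u_v,\mathcal A\varepsilon(v)+\sigma_v,\theta_v)$ such that $v\in C([0,T];V)$ and, for every $t$, $v(t)$ solves (10) with $F=f(t)-\mathcal Sv(t)$.*

**Proof.** Test the difference of the two heat equations with $\theta_{v_1}-\theta_{v_2}$. Since $R:V\to E'$ is Lipschitz and $K$ is coercive,
$$\|\theta_{v_1}(t)-\theta_{v_2}(t)\|^2_{L^2(\Omega)}\le C\int_0^t\|v_1-v_2\|^2ds .$$
The same bound holds for $\|u_{v_1}(t)-u_{v_2}(t)\|^2$. Gronwall's lemma applied to (12) now gives (13).

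The second assertion is a restatement of (2), (4) and (5) with $v=\dot u$. For the regularity of $\sigma$, take $y=v(t)\pm\varphi$ with $\varphi\in C_c^\infty(\Omega)^d$, which gives $\operatorname{Div}\sigma=-f_0$. ∎

**Proof of Theorem 4.1.** By Lemmas 4.2 and 4.3, the solutions correspond to the fixed points in $C([0,T];V)$ of the map $\Psi v(t)=\mathcal T(f(t)-\mathcal Sv(t))$. This map satisfies an estimate of the form (13). Iterating it, we get
$$\|\Psi^nv_1-\Psi^nv_2\|^2_{C([0,T];V)}\le\frac{(CT)^n}{n!}\|v_1-v_2\|^2_{C([0,T];V)} .$$
A power of $\Psi$ is a contraction, so $\Psi$ has exactly one fixed point. ∎

## 5 Optimality Result

In this section, the body, the law $p_\nu$ and the coefficient $\mu$ are arbitrary and fixed.

**Theorem 5.1** *Assume (H2), and let $0<m<m_*$. There are $\varrho>0$ and a nonnegative function $b\in C^\infty(\overline\Omega)$ such that the isotropic viscosity*
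$$\mathcal A(x,\varepsilon)=\Big(m+b(x)+\Lambda\big(1-\varrho/|\varepsilon|\big)_+\Big)\varepsilon,\qquad\Lambda=c_0^2\|L_-\|_{L^\infty(\Gamma_3)}, \tag{14}$$
*satisfies (H1) with $m_{\mathcal A}=m$ and has the following properties.*

*(i) For every $T>0$ and every choice of the remaining data in (H1), (H3) and (H4) other than $f_0$, there are $g_0,g_1\in C_c^\infty(\Omega)^d$ such that Problem PV with $f_0(t)=g_0+tg_1$ has no solution satisfying (6)–(7).*

*(ii) If $\mathcal F$, $\mathcal G$, $\mathcal M$ and $f_2$ vanish, there is a time-independent $f_0\in C_c^\infty(\Omega)^d$ for which Problem PV has at least three such solutions.*

*The set $\{b\ne0\}$ may be taken of arbitrarily small measure. If $p_\nu$ is nondecreasing, then $\Lambda=0$ and $\mathcal A$ is linear.*

We first show that stiff inclusions can restrict the velocity, approximately, to the multiples of any prescribed field. We then choose a field along which the contact forces overcome the viscosity.

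Let $U$ be a bounded connected Lipschitz domain. For $w\in H^1(U)^d$, put
$$Z(w)=\mathbb Rw+\mathcal R,\qquad N(w)=\big\{v\in H^1(U)^d:\ \varepsilon(v)=0\text{ a.e. on }\{\varepsilon(w)=0\}\big\}.$$

**Definition 5.1** The field $w$ is *realizable on $U$* if, for every $\delta>0$, there is $\varphi\in H_0^1(U)^d$ such that $\|\varphi\|_{H^1(U)}\le\delta$ and
$$\operatorname{dist}_{L^2(U)}(v,Z(w))\le\delta\|v\|_{H^1(U)}\quad\forall v\in N(w+\varphi).$$
A matrix $S\in\mathbb S^d$ is *realizable* if the affine fields with strain $S$ are realizable on every bounded convex open set.

We identify $S$ with the quadratic form $x\cdot Sx$. The zero matrix is realizable, with $\varphi=0$. For an invertible matrix $G$, the substitution $v\mapsto G^Tv(G\,\cdot)$ changes $\varepsilon(v)$ into $G^T\varepsilon(v)(G\,\cdot)G$. Hence, if $S$ is realizable, so are the matrices $\pm G^TSG$.

**Lemma 5.1** *Let $w_n-w\to0$ in $H_0^1(U)^d$. For each $n$, consider finitely many disjoint open convex subsets of $U$, called cells, on each of which $w_n$ is affine with a realizable strain. Let $Y_n$ be the space of $v\in H^1(U)^d$ such that $v|_P\in Z(w_n|_P)$ for every cell $P$. Suppose that all weak limit points of bounded sequences $v_n\in Y_n$ belong to $Z(w)$. Then $w$ is realizable on $U$.*

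**Proof.** Let $\delta>0$. By the hypothesis and Rellich's theorem, we can fix $n$ so that $\|w_n-w\|_{H^1}\le\delta/2$ and $\operatorname{dist}_{L^2}(v,Z(w))\le\delta/2$ on the unit ball of $Y_n$.

Apply Definition 5.1 on each cell with the parameter $1/i$, and let $\varphi_i$ be the sum of the resulting perturbations, extended by zero. Suppose that, for infinitely many $i$, there is a unit vector $v_i\in N(w_n+\varphi_i)$ at $L^2$ distance greater than $\delta$ from $Z(w)$. A weak limit point of $(v_i)$ lies in the unit ball of $Y_n$ and has distance at least $\delta$ from $Z(w)$, which is impossible. Hence $\varphi=w_n-w+\varphi_i$ has the required properties for large $i$. ∎

We shall use the following rule for neighbouring cells.

**(F)** *Suppose that two cells share a piece of a hyperplane, and that the strain form of $w_n$ does not vanish identically on its tangent vectors. If $v\in Y_n$ equals $\alpha w_n+\psi$ on one cell and $\alpha'w_n+\psi'$ on the other, with $\psi,\psi'\in\mathcal R$, then $\alpha=\alpha'$ and $\psi=\psi'$.*

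Indeed, $(\alpha-\alpha')w_n=\psi'-\psi$ on the common face. Taking tangential strains gives $\alpha=\alpha'$, and a rigid field which vanishes on a piece of a hyperplane is zero.

**Lemma 5.2** *Every invertible $S\in\mathbb S^d$ is realizable.*

**Proof.** *The grid.* Let $U$ be bounded, open and convex, let $S\ne0$ be any symmetric matrix, and put $w(x)=Sx$. For $n\geq2$, define
$$I_n=\bigcup_{i\in\mathbb Z}\Big(\frac in,\frac in+\frac1{n^2}\Big),\qquad \beta_n(t)=\int_0^t\mathbf 1_{I_n},\qquad\eta_n=\min\{1,\sqrt n\operatorname{dist}(\cdot,\partial U)\}.$$
Given $a_1,a_2\in\mathbb R^d$, let
$$w_n=w+\eta_n\big(\beta_n(x_1)a_1+\beta_n(x_2)a_2\big).$$
On bounded sets, $\beta_n=O(1/n)$ and $I_n$ has measure $O(1/n)$. Hence $w_n-w\to0$ in $H_0^1(U)^d$.

The endpoints of the intervals of $I_n$ define a rectangular grid in the $(x_1,x_2)$ plane. This grid cuts the convex set $U_n=\{x\in U:\operatorname{dist}(x,\partial U)>n^{-1/2}\}$ into convex pieces, on which $w_n$ is affine. Its strain is
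$$S_1=S+(a_1\cdot x)x_1,\qquad S_2=S+(a_2\cdot x)x_2,\qquad S_{12}=S_1+S_2-S$$
on the pieces where only $x_1$, only $x_2$, or both coordinates lie in $I_n$, respectively.

In each case below, the cells include all pieces of the first two kinds. We shall verify the following property.

**(G)** *If $D\Subset U$ is an open coordinate cube, $n$ is large and $v_n\in Y_n$, then $v_n=\alpha_nw_n+\psi_n$ on all cells meeting $D$, with the same $\alpha_n\in\mathbb R$ and $\psi_n\in\mathcal R$.*

Property (G) implies the hypothesis of Lemma 5.1. To see this, let $(v_n)$ be bounded and put $D_n=D\cap\{x_2\notin I_n\}$. The field $v_n-\alpha_nw_n-\psi_n$ vanishes on $D_n\cap\{x_1\in I_n\}$. Poincaré's inequality in the direction $x_1$ gives
$$\|v_n-\alpha_nw_n-\psi_n\|_{L^2(D_n)}\le\frac Cn\,(1+|\alpha_n|+|\psi_n|),$$
where $|\psi|$ is any norm on $\mathcal R$. Since $w\notin\mathcal R$, $w_n\to w$ and $\operatorname{meas}(D\setminus D_n)\to0$, there is $c>0$ such that $\|\alpha w_n+\psi\|_{L^2(D_n)}\ge c(|\alpha|+|\psi|)$ for large $n$. Thus $\alpha_n$ and $\psi_n$ are bounded, and each weak limit point of $(v_n)$ has the form $\alpha w+\psi$ on $D$. As $U$ is connected, it belongs to $Z(w)$.

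*Case 1: $S=x_1x_2$, $d=2,3$.* Take $a_1=-e_2$ and $a_2=-e_1$, so that $S_1=S_2=0$. The cells are the pieces of the first two kinds. Their rectangles form the black fields of a chessboard, and each $v\in Y_n$ is rigid on each cell. We work over a cube $D'$ with $D\Subset D'\Subset U$ and take $n$ large.

At a grid vertex $p=(p_1,p_2)$, two cells meet along the axis $\{(x_1,x_2)=p\}$, which is a point if $d=2$. The corresponding rigid fields agree on this axis. Otherwise they would differ by a fixed amount near one of its points. The integral of $|\nabla v|^2$ over almost every small circle of radius $r$ around the axis near that point would then be at least $c/r$, which contradicts $v\in H^1$. The difference of the two rigid fields is therefore a rotation
$$\omega_p\big((p_2-x_2)e_1+(x_1-p_1)e_2\big).$$

Going around a white rectangle, the four successive differences add up to zero. With the corresponding signs, $\sum\omega_p=0$ and $\sum\omega_p\,p=0$ over its corners. Any three corners are affinely independent, so if one $\omega_p$ vanishes, all four do. Every grid edge is a side of a white rectangle. Hence vanishing at one vertex implies vanishing at all vertices over $D'$.

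For $w_n$ itself, $\omega_p\ne0$, because its gradients on the two cells differ by $\pm(e_1\otimes e_2-e_2\otimes e_1)$. After subtracting a multiple of $w_n$ from $v$, all the $\omega_p$ therefore vanish. This proves (G). Thus every form congruent to $x_1x_2$ is realizable.

In the remaining cases, the cells are the pieces of all three kinds. Suppose that $S_1,S_2,S_{12}$ are realizable, and that $S_{12}$ vanishes identically on neither $\{x_1=0\}$ nor $\{x_2=0\}$. Each wall of $D\cap\{x_1\in I_n\}$ or $D\cap\{x_2\in I_n\}$ is a chain of cells to which (F) applies. Two walls from different families share a cell. Hence (G) holds, and $S$ is realizable.

*Case 2: $S=x_3^2+2x_1x_2$, $d=3$.* Take $a_1=-e_1-2e_2$ and $a_2=-2e_1-e_2$. Then
$$S_1=x_3^2-x_1^2,\qquad S_2=x_3^2-x_2^2,\qquad S_{12}=x_3^2-(x_1+x_2)^2 .$$
These forms are congruent to $x_1x_2$, and $S_{12}$ is nonzero on both planes. Cases 1 and 2 cover all invertible indefinite forms in dimensions two and three.

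*Case 3: $S=|x|^2$.* Take $a_1=4e_2$ and $a_2=4e_1$. Then $S_1=S_2=|x|^2+4x_1x_2$ and $S_{12}=|x|^2+8x_1x_2$ are invertible and indefinite, and $S_{12}$ is nonzero on both hyperplanes. This covers the definite forms. ∎

**Lemma 5.3** *Every $w\in V\setminus\{0\}$ is realizable on $\Omega$.*

**Proof.** Exhaust $\Omega$ by increasing connected open sets $\Omega_n\Subset\Omega$. Choose $\eta_n\in C_c^\infty(\Omega)$ equal to $1$ near $\overline\Omega_n$. Let $\tilde w_n$ be a continuous piecewise affine approximation of $w$ on a triangulation of $\mathbb R^d$, and put $w_n=w+\eta_n(\tilde w_n-w)$. We take the approximation so good that $\|w_n-w\|_{H^1}<1/n$, and the mesh so fine that $\eta_n=1$ on all simplices meeting $\Omega_n$. These open simplices are the cells.

After a small change of the nodal values, the strain of $w_n$ is invertible on every cell and has a nonzero tangential part on every face. Indeed, each of these finitely many conditions fails only on a proper algebraic set. By Lemma 5.2, the strains are realizable.

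The cells are connected through faces, since $\Omega_n$ is connected. By (F), every $v_n\in Y_n$ equals $\alpha_nw_n+\psi_n$ on $\Omega_n$. If $(v_n)$ is bounded, then so are $\alpha_n$ and $\psi_n$, because $w\notin\mathcal R$. Every weak limit point thus lies in $Z(w)$, and Lemma 5.1 applies. ∎

We now replace the rigid inclusions by smooth viscosity coefficients.

**Lemma 5.4** *Let $w\in V$ with $\varepsilon(w)\neq0$ a.e. There are $w_n\to w$ in $V$ and nonnegative $b_n\in C^\infty(\overline\Omega)$ such that*

*(a) $\int_\Omega b_n|\varepsilon(w_n)|^2dx\to0$ and $\operatorname{meas}\{b_n\ne0\}\to0$;*

*(b) if, along a subsequence, $v_n\rightharpoonup v$ in $V$ and $\int_\Omega b_n|\varepsilon(v_n)|^2dx$ is bounded, then $v\in\mathbb Rw$.*

**Proof.** Let $w_n=w+\varphi$ be given by Lemma 5.3 with $\delta=1/n$, and put $X_n=\{\varepsilon(w_n)=0\}$. Since $\varepsilon(w)\ne0$ a.e., $\operatorname{meas}X_n\to0$. For fixed $n$, choose smooth functions $0\le\chi_i\le1$ converging a.e. to $\mathbf 1_{X_n}$, with supports in an open set of measure at most $\operatorname{meas}X_n+1/n$.

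There is an integer $J$ such that, for all $i\ge J$ and $v\in V$,
$$\operatorname{dist}_{L^2}(v,Z(w))^2\le\frac4{n^2}\|v\|^2_{H^1}+J\int_\Omega\chi_i|\varepsilon(v)|^2dx . \tag{15}$$
Otherwise there would be indices $i_J\ge J$ and fields $v_J$ of unit $H^1$ norm, at distance at least $2/n$ from $Z(w)$, with $\int_\Omega\chi_{i_J}|\varepsilon(v_J)|^2dx\le1/J$. A weak limit point would lie in the unit ball of $N(w_n)$ at distance at least $2/n$ from $Z(w)$, contrary to the choice of $w_n$.

Put $b_n=nJ\chi_i$, with $i\ge J$ so large that $\int_\Omega b_n|\varepsilon(w_n)|^2dx\le1/n$. Then (a) holds. In the situation of (b), inequality (15) gives $v\in Z(w)\cap V=\mathbb Rw$. ∎

The next lemma selects the field $w$.

**Lemma 5.5** *If $0<m<m_*$, there are $z,w\in V$, with $\varepsilon(w)\ne0$ a.e., such that*
$$j(z,z)-j(z,z-w)-j(z+w,z+2w)+j(z+w,z+w)>m\|w\|^2 . \tag{16}$$

**Proof.** Choose $w$ with $\int_{\Gamma_3}W(x,w)\,da>m\|w\|^2$. For $t>0$, put
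$$\Delta_t(x,r)=\frac{p_\nu(x,r+tw_\nu)-p_\nu(x,r)}t,\qquad W_t(x)=\sup_{r\in\mathbb Q}\big(\mu|\Delta_t||w_\tau|-\Delta_tw_\nu\big).$$
By continuity, the supremum may equally be taken over $\mathbb R$. The derivatives of $p_\nu(x,\cdot)$ have supremum $L_+$ and infimum $-L_-$. Considering points of differentiability, we obtain $\liminf_{t\to0}W_t\ge W(x,w)$.

Since $|W_t|\le C|w|^2$, Fatou's lemma gives $\int_{\Gamma_3}W_t\,da>m\|w\|^2$ for some $t$. By monotone convergence, this remains true when $r$ is restricted to a suitable finite set. Replacing $w$ by $tw$, we get a measurable function $r(x)$ with finitely many values such that
$$\int_{\Gamma_3}\big(\mu|\Delta||w_\tau|-\Delta w_\nu\big)\,da>m\|w\|^2,\qquad\Delta=p_\nu(r+w_\nu)-p_\nu(r). \tag{17}$$

Let $\varsigma=-1$ where $\Delta\ge0$ and $\varsigma=1$ elsewhere. Put $\zeta=r\nu+2\varsigma w_\tau$ where $w\ne0$, and $\zeta=0$ elsewhere. For $|s|\le2$, we have $|\zeta_\tau+sw_\tau|=(2+\varsigma s)|w_\tau|$. Therefore the left-hand side of (16), with $\zeta$ in place of $z$, equals the integral in (17). Lemma 2.1 and the continuity of $j$ give $z\in V$ satisfying (16).

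Finally, the field $\varphi=\operatorname{dist}(x,\Gamma)e_1\in V$ has nonzero strain a.e. So does $w+t\varphi$ for all but countably many $t$, and (16) persists for small $t$. ∎

Fix these $z$ and $w$. Let $A_0:V\to V$ correspond to (14) with $b=0$. The map $\varepsilon\mapsto(1-\varrho/|\varepsilon|)_+\varepsilon$ is the identity minus the projection onto a ball, so it is monotone and Lipschitz. Hence (14) satisfies (H1) with $m_{\mathcal A}=m$ for every bounded measurable $b\ge0$.

For each $v\in V$, we have $A_0v\to mv$ as $\varrho\to\infty$. By (16), we can fix $\varrho$ and $\bar\gamma$ so that $\gamma_1<\bar\gamma<\gamma_0$, where
$$\gamma_0=(A_0z,w)+j(z,z)-j(z,z-w),$$
$$\gamma_1=(A_0(z+w),w)+j(z+w,z+2w)-j(z+w,z+w).$$
We also have $(A_0v,v)\ge(m+\Lambda)\|v\|^2-C\|v\|$ and $p_\nu(r)r\ge p_\nu(0)r-L_-r^2$. The frictional part of $j(v,v)$ is nonnegative, so
$$(A_0v,v)+\lambda j(v,v)\ge m\|v\|^2-C\|v\|\qquad\forall v\in V,\ \lambda\in[0,1]. \tag{18}$$

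Take $w_n$ and $b_n$ from Lemma 5.4, and define
$$(B_nv,y)=\int_\Omega b_n\,\varepsilon(v)\cdot\varepsilon(y)\,dx,\qquad F_n(\gamma)=B_nz+\frac{\gamma w}{\|w\|^2},\qquad s(v)=\frac{(v-z,w)}{\|w\|^2}.$$

**Lemma 5.6** *There are $M>|\bar\gamma|$ and $C_1$ such that the following holds for all large $n$. Let $v$ solve (10) with $A=A_0+B_n$ and $F=F_n(\gamma)+\xi$, where $|\gamma|\le M$ and $\|\xi\|\le1/n$. Then $\|v\|\le C_1$ and*
$$\gamma=-M\ \Rightarrow\ s(v)<0,\qquad\gamma=M\ \Rightarrow\ s(v)>1, \tag{19}$$
$$s(v)=0\ \Rightarrow\ \gamma>\bar\gamma,\qquad s(v)=1\ \Rightarrow\ \gamma<\bar\gamma . \tag{20}$$

**Proof.** Take $y=z$ in (10). Using (18) and the bound $|(A_0v,z)|+|j(v,z)|\le C(1+\|v\|)$, we obtain
$$\frac m2\|v\|^2+(B_n(v-z),v-z)\le C_2+\gamma s(v), \tag{21}$$
where $C_2$ is independent of $n$ and $\gamma$. For each fixed $M$, this bounds both terms on the left.

Consider solutions $v_n$ along a subsequence, with parameters $\gamma^{(n)}\to\gamma$ and with $v_n\rightharpoonup v$. By Lemma 5.4(b), $v=z+sw$, where $s=\lim s(v_n)$. Test (10) with $y=z+s'w_n$, $s'\in\mathbb R$. The terms containing $B_n$ combine to
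$$(B_n(v_n-z),\,s'w_n-(v_n-z))\le s'(B_n(v_n-z),w_n).$$
The right-hand side tends to zero by the Cauchy–Schwarz inequality, (21) and Lemma 5.4(a). The terms containing $j$ converge because the trace is compact.

The choice $s'=s$ gives $\limsup(A_0v_n,v_n-v)\le0$. By strong monotonicity, $v_n\to v$ in $V$. For general $s'$, we then obtain
$$(s'-s)(A_0v,w)+j(v,z+s'w)-j(v,v)\ge\gamma(s'-s),\qquad v=z+sw . \tag{22}$$
If $|s|\le1$, the choices $s'=s\pm1$ give $|\gamma|\le C_3$, where $C_3$ does not depend on $M$. Fix $M>\max\{C_2,C_3,|\bar\gamma|\}$.

Suppose that (19) fails for infinitely many $n$. By (21), $\gamma^{(n)}s(v_n)\ge-C_2$, so the offending solutions satisfy $|s(v_n)|\le1$. In the limit, $M=|\gamma|\le C_3$, a contradiction.

If $s=0$, then (22) with $s'=-1$ gives $\gamma\ge\gamma_0>\bar\gamma$. If $s=1$, then (22) with $s'=2$ gives $\gamma\le\gamma_1<\bar\gamma$. Hence (20) also holds for all large $n$. ∎

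**Proof of Theorem 5.1.** Fix $n$ so large that Lemma 5.6 applies and $\operatorname{meas}\{b_n\ne0\}$ is as small as desired. Put $b=b_n$ and $\delta=1/n$. Define $\Pi g\in V$ by $(\Pi g,y)=\int_\Omega g\cdot y\,dx$. The space $\Pi\big(C_c^\infty(\Omega)^d\big)$ is dense in $V$, since its orthogonal complement is zero.

*Nonexistence.* Let $\tilde f$ be the contribution of $f_2$ to $f$, and put $e(t)=\tilde f(t)-(\mathcal S0)(t)$. Choose $g_0,g\in C_c^\infty(\Omega)^d$ such that
$$\|\Pi g_0+e(0)-F_n(-M)\|\le\frac\delta6,\qquad\Big\|\Pi g-\frac{2Mw}{\|w\|^2}\Big\|\le\frac\delta6 .$$
Choose $t_1\in(0,T]$ so that $\|e(t)-e(0)\|\le\delta/6$ on $[0,t_1]$ and $C_1\sqrt{C_0t_1}<\delta/2$. Put $g_1=g/t_1$, $f_0(t)=g_0+tg_1$ and $\gamma(t)=-M+2Mt/t_1$. Then
$$\|f(t)-(\mathcal S0)(t)-F_n(\gamma(t))\|\le\delta/2\quad\text{on }[0,t_1].$$

Suppose that Problem PV has a solution, and let $v=\dot u$. The continuous function $\|\mathcal Sv(t)-(\mathcal S0)(t)\|$ vanishes at $t=0$. As long as it stays at most $\delta/2$ on $[0,t_1]$, Lemmas 4.3 and 5.6 give $\|v(t)\|\le C_1$. By (13), the function is then at most $C_1\sqrt{C_0t_1}<\delta/2$. It therefore never reaches $\delta/2$, and Lemma 5.6 applies on all of $[0,t_1]$.

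By (19), $s(v(0))<0$ and $s(v(t_1))>1$. By continuity, there are $t'<t''$ with $s(v(t'))=0$ and $s(v(t''))=1$. Now (20) gives $\gamma(t')>\bar\gamma>\gamma(t'')$, although $\gamma$ is increasing. This proves (i).

*Nonuniqueness.* Choose $f_0\in C_c^\infty(\Omega)^d$ such that $\xi=\Pi f_0-F_n(\bar\gamma)$ satisfies $\|\xi\|\le\delta$. By (11), (18) and (D), the maps $I-\Phi(1,F_n(\gamma)+\xi,\cdot)$, $|\gamma|\le M$, have degree $1$ on large balls. By Lemma 5.6, they have degree $1$ on $\mathcal B=\{\|v\|<C_1+1\}$.

For $\gamma=-M$, all zeros lie in $\{s<0\}$. For $-M\le\gamma\le\bar\gamma$, no zero lies on $\{s=0\}$. Hence, at $\gamma=\bar\gamma$, the degree on $\mathcal B\cap\{s<0\}$ is $1$. Starting from $\gamma=M$, we find in the same way that the degree on $\mathcal B\cap\{s>1\}$ is $1$. By additivity, the degree on $\mathcal B\cap\{0<s<1\}$ is $-1$.

Thus (10) with $F=\Pi f_0$ has three distinct solutions $v_1,v_2,v_3$. Under the assumptions of (ii), $\mathcal S=0$. By Lemma 4.3, the displacements $u_0+tv_i$ give three solutions of Problem PV. ∎

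## 6 Conclusion

For each body, response law and friction coefficient, the number $m_*$ in (9) is the infimum of the constants $m>0$ such that Problem PV is uniquely solvable for all admissible data with $m_{\mathcal A}\ge m$. The threshold is the same if only existence, or only uniqueness, is required. For nondecreasing laws, it is at most quadratic in the friction coefficient.

The nonexistence statement concerns continuous velocities, as in [2], and does not exclude solutions whose velocity jumps. The case $m_{\mathcal A}=m_*$ is not treated here. Neither is the best condition when the Lipschitz constant of the viscosity is prescribed as well.

## References

[1] P. Ballard and F. Iurlano. Transition from continuous to jumping solutions in 2D quasi-static elastic contact problems with Coulomb friction: the mathematics underlying the onset of brake squeal. arXiv:2508.04863 (2025).

[2] N. Bensebaa and N. Lebri. Contact problem for thermo-elasto-viscoplastic material with friction. *Nonlinear Dynamics and Systems Theory* **23** (2) (2023) 141–156.

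[3] M. Camar-Eddine and P. Seppecher. Determination of the closure of the set of elasticity functionals. *Arch. Ration. Mech. Anal.* **170** (2003) 211–245.

[4] F. Chouly, P. Hild, V. Lleras and Y. Renard. Nitsche method for contact with Coulomb friction: existence results for the static and dynamic finite element formulations. *J. Comput. Appl. Math.* **416** (2022) 114557.

[5] K. Deimling. *Nonlinear Functional Analysis*. Springer, Berlin, 1985.

[6] J. N. Grima and K. E. Evans. Auxetic behavior from rotating squares. *J. Mater. Sci. Lett.* **19** (2000) 1563–1565.

[7] W. Han and M. Sofonea. Evolutionary variational inequalities arising in viscoelastic contact problems. *SIAM J. Numer. Anal.* **38** (2000) 556–579.

[8] J. Haslinger. Approximation of the Signorini problem with friction, obeying the Coulomb law. *Math. Methods Appl. Sci.* **5** (1983) 422–437.

[9] P. Hild. An example of nonuniqueness for the continuous static unilateral contact model with Coulomb friction. *C. R. Math. Acad. Sci. Paris* **337** (10) (2003) 685–688.

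[10] A. Klarbring. Examples of non-uniqueness and non-existence of solutions to quasistatic contact problems with friction. *Ingenieur-Archiv* **60** (1990) 529–541.

[11] J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I. Springer, Berlin, 1972.

[12] G. W. Milton and A. V. Cherkaev. Which elasticity tensors are realizable? *J. Eng. Mater. Technol.* **117** (1995) 483–493.

[13] M. Sofonea and A. Matei. *Mathematical Models in Contact Mechanics*. Cambridge University Press, Cambridge, 2012.

[14] M. Sofonea and S. Migórski. *Variational-Hemivariational Inequalities with Applications*. CRC Press, Boca Raton, 2018.
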